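# How collinear can the secondary variables of a conditional DAG be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear conditional DAG models with independent Gaussian errors, in which each of $p$ primary variables has its own known secondary cause and at most $d$ primary parents. We ask when the covariance matrix $\Sigma$ of the secondary variables identifies the graph for all coefficient values, without faithfulness. Nonsingularity is known to suffice, and Kruskal rank $2d+1$ is known to suffice for almost all coefficients. We show that for $d\ge3$ no $\Sigma$ of rank at most $p/2-1$ suffices, whereas almost every $\Sigma$ of rank at least $p/2+6d+2$ does. The least Kruskal rank that guarantees identification is exactly $\lfloor(1-1/d)p\rfloor$ for odd $d\ge5$ and $p\ge3d^2(d+1)$. For even $d\ge6$ and $p>d$ it is within $5d$ of $(1-1/(d-1))p$. For fixed $p$, Gaussian secondary variables and parameters bounded away from zero and infinity, the same threshold decides whether uniformly consistent estimation is possible, even under partial faithfulness.

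*Keywords:* graphical models, identifiability, instrumental variables, Kruskal rank, lower bounds

## 1 Introduction

In a conditional DAG (CDAG), each primary variable $Y_j$ comes with a secondary variable $X_j$ that is known to act directly on it and on no other primary variable. Oates, Smith and Mukherjee (2014) proved that this identifies the whole DAG on the primary variables, under Markov and faithfulness conditions that they call "partial". A distinctive feature of their result is that the secondary variables may be dependent, and their simulations approach exact collinearity. They also suggest an extension to high dimensions. There, sample covariance matrices are singular, and one would normally assume only that every small set of secondary variables is well conditioned.

This paper determines how much collinearity their linear model tolerates when the guarantee must hold for all coefficients. We measure collinearity by the rank of $\Sigma=\operatorname{Cov}(X)$ and by its Kruskal rank, the largest $k$ such that every $k$ secondary variables have a nonsingular covariance matrix. Sparse regression suggests that Kruskal rank of order $d$ should be enough for in-degree $d$. In fact the requirement is linear in $p$ as soon as $d\ge3$.

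For the best choice of $\Sigma$, and for a generic choice, the rank needed is $p/2+O(d)$ (Theorems 1 and 2). For a guarantee based on Kruskal rank alone, and $d\ge5$, the fraction needed as $p\to\infty$ is $1-1/d^\circ$, where $d^\circ$ is the largest odd number not exceeding $d$ (Theorem 3). The fractions for $d=5,6,7,8$ are thus $4/5,\,4/5,\,6/7,\,6/7$. The examples behind the lower bounds are not generic and do not contradict the theorem of Oates et al. However, they obstruct uniformly consistent estimation even within the partially faithful models (Theorem 4).

The closest earlier work is that of Bazerque, Baingana and Giannakis (2013); see Baingana and Giannakis (2017, Propositions 1 and 2). For noise-free, possibly cyclic systems with one input per node, they obtain identification from inputs of full rank. They also obtain it with probability one from inputs of Kruskal rank $2d+1$, if the coefficients are drawn from a continuous distribution. Our lower bounds show that the randomness in this second result cannot be removed. Positive definiteness is likewise assumed in the identification results of Chen et al. (2018) and of Li, Shen and Pan (2023). Pfister and Peters (2022) identify a single sparse equation from few instruments, under conditions that exclude cancellations. Our upper bounds allow singular $\Sigma$ and arbitrary cancellations, but they use acyclicity and independence of the errors.

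Several of our tools are borrowed. Equivalent Gaussian DAGs are described by triangular factors of one precision matrix, related by orthogonal maps (van de Geer and Bühlmann, 2013; Ghassami et al., 2020). Examining the last node at which two models differ follows Peters and Bühlmann (2014). The condition in Theorem 1 and the dimension count in Theorem 2 parallel arguments in phase retrieval (Balan, Casazza and Edidin, 2006).

Section 2 reduces identification to an extremal problem for sparse matrices and proves the four theorems. Section 3 displays two of the constructions explicitly, and Section 4 lists what remains open.

## 2 Methodology

### 2.1 Linear CDAG models

Throughout, $p\ge2$ and $d\ge1$. The vector $X=(X_1,\dots,X_p)$ has a covariance matrix $\Sigma$ with positive diagonal, and its distribution is otherwise arbitrary. The *weight* of a vector is its number of nonzero entries. The Kruskal rank $\operatorname{kr}(\Sigma)$ is the largest $k\le p$ such that $\ker\Sigma$ contains no nonzero vector of weight at most $k$.

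**Definition 1 (Linear CDAG model).** A linear CDAG model on a DAG $G$ is a system
$$Y_j=\mu_j+\gamma_jX_j+\sum_{i\in\mathrm{pa}_G(j)}\beta_{ji}Y_i+\sigma_j\epsilon_j,\qquad j=1,\dots,p,$$
where $\gamma_j\ne0$, $\beta_{ji}\ne0$, $\sigma_j>0$, and $\epsilon\sim N(0,I)$ is independent of $X$.

**Definition 2 (Identification).** We say that $\Sigma$ *identifies in-degree $d$* if any two such models that have in-degree at most $d$ and give the same law to $(X,Y)$ have the same DAG. The threshold $\kappa(p,d)$ is the least $k\ge1$ such that every $\Sigma$ with $\operatorname{kr}(\Sigma)\ge k$ identifies in-degree $d$.

Lemma 1 shows that this property depends on the law of $X$ only through $\Sigma$. Call $L$ a *DAG matrix* if its diagonal entries are nonzero and its graph is acyclic, where the graph has an edge $i\to j$ when $i\ne j$ and $L_{ji}\ne0$. Dividing each equation by $\pm\sigma_j$ puts a model in the form
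$$LY=\nu+DX+\epsilon,$$
with $L$ a DAG matrix and $D$ nonsingular and diagonal. Every such $(L,D)$ arises in this way.

**Definition 3 (Twins).** Two pairs $(L,D)$ and $(L',D')$ are *twins* if $L^TL=L'^TL'$ and their graphs $G,G'$ are distinct and have in-degree at most $d$. Put
$$N=DL-D'L',$$
which is nonzero since the graphs differ. The *distance* $\delta$ of the twins is the least weight of a nonzero vector in the column space $\operatorname{col}(N)$.

**Lemma 1 (Reduction).** $\Sigma$ fails to identify in-degree $d$ if and only if $\Sigma N=0$ for some twins. Consequently $\kappa(p,d)$ is the largest distance of any twins.

*Proof.* Given $X$, the vector $Y$ is Gaussian with precision $L^TL$, and the precision times the mean is $L^T\nu+(DL)^TX$. Hence intercepts making the two laws equal exist exactly when the precisions agree and $N^TX$ is almost surely constant. The latter means $\Sigma N=0$.

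If $\Sigma N=0$ then $\operatorname{kr}(\Sigma)<\delta$. Conversely, if $\delta\ge2$, the orthogonal projection onto $\operatorname{col}(N)^\perp$ is a covariance matrix that has Kruskal rank $\delta-1$ and annihilates $N$. ∎

### 2.2 Secondary variables of low rank

Our constructions enlarge a small pair of models by replacing nodes with directed paths. The intuition is that a Gaussian random walk carries information about its drift only through its endpoint.

**Lemma 2 (Expansion).** Let $L$ and $L'$ be nonsingular lower and upper triangular matrices with $L^TL=L'^TL'$ and $L$ not diagonal. For each index $k$ choose an integer $m_k\ge1$, with $m_k=1$ whenever $L_{kk}\ne L'_{kk}$. On the nodes $(k,t)$, $1\le t\le m_k$, let $E$ be the matrix with columns $E_k=m_k^{-1/2}\sum_te_{k,t}$. Then there are DAG matrices $\tilde L,\tilde L'$ on these nodes, with distinct graphs, such that
$$\tilde L^T\tilde L=\tilde L'^T\tilde L',\qquad \operatorname{col}(\tilde L-\tilde L')=E\operatorname{col}(L-L').$$
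In each graph, the in-degree of $(k,t)$ equals that of $k$ if $t=1$ and exceeds it by one otherwise.

*Proof.* For $t<m_i$, let column $(i,t)$ of $\tilde L$ be $e_{i,t}-e_{i,t+1}$. Let column $(i,m_i)$ be
$$\sqrt{m_i}\,L_{ii}\,e_{i,m_i}+\sum_{k\ne i}L_{ki}E_k .$$
Define $\tilde L'$ from $L'$ in the same way. The parents of $(k,t)$ are $(k,t-1)$, if $t>1$, and the nodes $(i,m_i)$ for which $i$ is a parent of $k$. This proves the claims about the graphs.

The condition on $m_i$ shows that column $(i,m_i)$ of $\tilde L'-\tilde L$ is $E(L'-L)e_i$. The other columns vanish, which gives the column space.

The matrix $Q=L'L^{-1}$ is orthogonal. Since $E^TE=I$, so is $\tilde Q=I+E(Q-I)E^T$. Now $E^T$ maps column $(i,m_i)$ of $\tilde L$ to $Le_i$ and annihilates its other columns. Therefore $\tilde Q\tilde L=\tilde L'$. ∎

**Theorem 1 (Rank lower bound).** Let $d\ge3$. If $\ker\Sigma$ contains two nonzero vectors with disjoint supports, then $\Sigma$ does not identify in-degree $d$. In particular, no $\Sigma$ of rank at most $p/2-1$ does.

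*Proof.* With indices $0,1,2,3$, take
$$L=\begin{pmatrix}1&0&0&0\\-1&1&0&0\\-1&1&1&0\\-1&0&-1&2\end{pmatrix},\qquad L'=\begin{pmatrix}2&-1&0&-1\\0&1&1&-1\\0&0&1&-1\\0&0&0&1\end{pmatrix}.$$
Then
$$L^TL=L'^TL'=\begin{pmatrix}4&-2&0&-2\\-2&2&1&0\\0&1&2&-2\\-2&0&-2&4\end{pmatrix}.$$
Both graphs have in-degree at most two, and the diagonals agree at indices 1 and 2. The space $\operatorname{col}(L-L')$ is spanned by $e_0+e_2$ and $e_1+e_3$.

Let $a,b$ be the given kernel vectors. Each has weight at least two, since $\Sigma$ has positive diagonal. Apply Lemma 2 with $m_0=m_3=1$, taking $m_2+1$ and $m_1+1$ to be the weights of $a$ and $b$. Label the new nodes so that $E_0+E_2$ has the support of $a$ and $E_1+E_3$ has that of $b$. Add the remaining nodes as isolated nodes, identically in both models.

Choose a nonsingular diagonal $D=D'$ with $D(E_0+E_2)=a$ and $D(E_1+E_3)=b$. We obtain twins of in-degree at most three with $\operatorname{col}(N)=\operatorname{span}(a,b)$, and Lemma 1 applies.

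If the rank is at most $p/2-1$, then any $\lfloor p/2\rfloor$ columns of $\Sigma$ are dependent, so such $a,b$ exist. ∎

### 2.3 The structure of distant twins

Fix twins. A *hub* is a node whose column in $N$ is nonzero. Let $H$ be the set of hubs, $h=|H|$, and $\rho=\operatorname{rank}N$. Each row of $N$ has weight at most $2d+1$, so
$$h\delta\le(2d+1)p.\tag{1}$$
Twins of large distance therefore have few hubs.

**Lemma 3 (Common scale).** If $\delta>2h$, then $D'_{jj}=\pm D_{jj}$ for every $j$.

*Proof.* Put $\Delta=D^{-1}D'$ and $J=\{j:\Delta_{jj}^2\ne1\}$. Let $L_S,L'_S$ consist of the non-hub columns. Then $L_S=\Delta L'_S$, and hence $L_S'^T(\Delta^2-I)L'_S=0$. As $L'_S$ has rank $p-h$, Sylvester's rank inequality gives $|J|\le2h<\delta$.

Thus no nonzero vector in the column space of $D^{-1}N=L-\Delta L'$ is supported in $J$. Equivalently, the orthogonal complement of this space projects onto $\mathbb R^J$.

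Any $x$ in that complement satisfies $x=(L'L^{-1})^T\Delta x$, and so $\|x\|=\|\Delta x\|$. If $J$ were nonempty, we could choose $x$ with exactly one nonzero coordinate in $J$, contradicting this equality. ∎

Assume $\delta>2h$ until the end of Lemma 4. After changing the signs of some rows of both $L'$ and $D'$, we have $N=D(L-L')$. Rescaling the rows of $N$ affects none of the conclusions below, so we take $N=L-L'$. Then $L^TN+N^TL'=0$, and therefore
$$Ny=0\quad\Longrightarrow\quad(Ly)^TN=0.\tag{2}$$

Fix topological orders $\prec$ of $G$ and $\prec'$ of $G'$. We repeatedly use the following fact.

> **(O)** Suppose $N_{ji}\ne0$. If $j\prec i$, then $i\to j$ in $G'$. If $j\prec'i$, then $i\to j$ in $G$. In particular, $j$ does not precede $i$ in both orders.

Write $N_j$ for row $j$, and call $j$ *active* if $N_j\ne0$. The edges leaving a non-hub are the same in both graphs. For an active non-hub $j$, let $R(j)$ be the set of hubs at which some directed path from $j$, consisting entirely of active nodes, first meets $H$. Let $s$ and $s'$ be the last hubs in $\prec$ and $\prec'$. For $B\subseteq H$ put
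$$W(B)=\{x\in\operatorname{span}(N_c:c\in B):\ x_c=0\text{ for all }c\in B\}.$$

**Lemma 4 (Rows).** Suppose $\delta>2h$.

1. For an active non-hub $j$, the set $R(j)$ is nonempty, $j$ precedes its elements in both orders, and $N_j\in W(R(j))$.
2. $N_{ss}\ne0$ and $N_{s's'}\ne0$. No set $R(j)$ equals $\{s\}$ or $\{s'\}$.
3. Every non-hub row lies in some $W(B)$ of dimension at most $\rho/2$. Moreover $\rho\ge2$.

*Proof.* (1) The paths defining $R(j)$ belong to both graphs. So $j$ precedes each $c\in R(j)$ in both orders, and $N_{jc}=0$. Taking $y=e_j$ in (2) expresses $N_j$ as a linear combination of the rows of the active children of $j$. Backward induction along $\prec$ gives the remaining claims.

(2) By part 1, every active $j\ne s$ satisfies $j\prec s$, so that $L_{js}=0$. Column $s$ has the same norm in $L$ and $L'$. Hence
$$0=\sum_jN_{js}(L_{js}+L'_{js})=N_{ss}(L_{ss}+L'_{ss})-\sum_{j\ne s}N_{js}^2 .$$
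If $N_{ss}=0$, then column $s$ of $N$ vanishes, which is impossible for a hub. It follows that $W(\{s\})=0$, and so $R(j)\ne\{s\}$. The argument for $s'$ is symmetric.

(3) For an inactive row take $B=\emptyset$. For an active non-hub $j$, let $c$ and $c'$ be the first elements of $R(j)$ in $\prec$ and $\prec'$. Put
$$\Omega=\{i:i\succeq c\text{ and }i\succeq'c'\},\qquad B=\Omega\cap H.$$
Since $R(j)\subseteq B$, part 1 and (O) give $N_j\in W(B)$. Let $t$ be the rank of the columns of $N$ indexed by $\Omega$, or equivalently by $B$. The vectors in the row space that vanish on $B$ form a space of dimension $\rho-t$. So $\dim W(B)\le\rho-t$.

The vectors $y$ supported in $\Omega$ with $Ny=0$ form a space of dimension $|\Omega|-t$. For such $y$, the vector $Ly$ is supported in $\{i\succeq c\}$ and $L'y$ is supported in $\{i\succeq'c'\}$. The two are equal, so $Ly$ is supported in $\Omega$. By (2) and the invertibility of $L$, we obtain $|\Omega|-t$ independent relations among the rows indexed by $\Omega$. These rows therefore have rank at most $t$. Thus $\dim W(B)\le\min(t,\rho-t)\le\rho/2$.

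If $\rho=1$, all non-hub rows vanish and $\delta\le h$, a contradiction. ∎

Part 3 shows that the constant $1/2$ in Theorem 1 is the right one.

**Theorem 2 (Rank upper bound).** Let $r\ge p/2+6d+2$. For Lebesgue-almost every $Z\in\mathbb R^{r\times p}$, the matrix $\Sigma=Z^TZ$ identifies in-degree $d$.

*Proof.* If $r\ge p$, then $\Sigma$ is almost always nonsingular. Suppose $r<p$, which forces $p>12d+4$. Discard the null set on which some $r$ columns of $Z$ are dependent. Twins with $ZN=0$ then have $\delta>r>12d+4$, and $h\le4d+1$ by (1). So Lemma 4 applies to them.

We use the standard dimension bounds for fibres and projections of semialgebraic sets (Bochnak, Coste and Roy, 1998). Fix $H$, $\rho$ and a set $B_j\subseteq H$ for each $j\notin H$; there are finitely many choices. Let $\mathcal N$ be the semialgebraic set of matrices of rank $\rho$ whose columns outside $H$ vanish and which satisfy $N_j\in W(B_j)$ and $\dim W(B_j)\le\rho/2$ for all $j\notin H$.

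The $H\times H$ block has rank at most $\rho$, so it ranges over a set of dimension at most $2h\rho$. This block determines all the spaces $W(B_j)$. Hence
$$\dim\mathcal N\le2h\rho+(p-h)\rho/2\le\rho\,(p/2+6d+3/2)<\rho r.$$
For each $N\in\mathcal N$, the solutions of $ZN=0$ form a space of dimension $r(p-\rho)$. Their union over $\mathcal N$ has dimension less than $rp$, and so has measure zero. ∎

**Remark 1.** A single long linear relation is harmless. Suppose $\ker\Sigma$ is spanned by one vector of weight greater than $4d+2$. Twins with $\Sigma N=0$ would have $\rho=1$, hence $h\le2d+1$ and $\delta>2h$. This contradicts Lemma 4.

### 2.4 Balanced sequences in the plane

The most distant twins will turn out to have $\rho=2$, and they are governed by a configuration of vectors in the plane. Write $[x,y]=x_1y_2-x_2y_1$, and let $d\ge5$.

Let $u_0,\dots,u_{d+1}\in\mathbb R^2$ be nonzero, with $u_1,\dots,u_d$ pairwise non-parallel. Put
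$$w_0=u_d,\qquad w_i=u_i\ \ (1\le i\le d),\qquad w_{d+1}=u_1.$$
For $\theta\in\mathbb R$, consider the equations
$$\sum_{k=0}^{d+1}\operatorname{sgn}(k-i)\,[u_k,w_i]\,[u_k,u_i]=\theta\,[w_i,u_i],\qquad0\le i\le d+1.\tag{3}$$

**Definition 4 (Balance).** Such a sequence is *balanced* if (3) holds for $1\le i\le d$. These equations do not involve $\theta$.

**Lemma 5 (Parity).** Let $u_0,\dots,u_{d+1}$ be balanced.

1. There is a $\theta$ for which all the equations (3) hold if and only if $d$ is odd.
2. Suppose $d$ is odd and $u_0$ is parallel to neither $u_d$ nor $u_{d+1}$. Then there are nonsingular lower and upper triangular matrices $L,L'$ with $L^TL=L'^TL'$ and $(L-L')_{ki}=[u_k,w_i]$.

*Proof.* (1) For $-1\le i\le d+1$, define the symmetric bilinear form
$$\Phi_i(x,y)=\sum_{k>i}[u_k,x][u_k,y]-\sum_{k\le i}[u_k,x][u_k,y].$$
Then $\Phi:=\Phi_{-1}=-\Phi_{d+1}$ is an inner product. The left side of (3) is $\Phi_i(w_i,u_i)$, and $\Phi_{i-1}(\cdot,u_i)=\Phi_i(\cdot,u_i)$ for $0\le i\le d+1$. Balance says that $\Phi_i(u_i,u_i)=0$, so there are numbers $\lambda_i$ with
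$$\Phi_{i-1}(x,u_i)=\Phi_i(x,u_i)=\lambda_i[x,u_i],\qquad1\le i\le d.\tag{4}$$

Evaluating $\Phi_i(u_i,u_{i+1})$ in two ways gives $\lambda_{i+1}=-\lambda_i$. These numbers are nonzero. Otherwise (4) would give $\Phi_1=\Phi_2=0$, whereas $\Phi_1-\Phi_2=2[u_2,\cdot][u_2,\cdot]\ne0$. Hence $\lambda_1=\lambda_d$ exactly when $d$ is odd.

For nonzero $x,y$, put $\tau(x,y)=\Phi(x,y)/[x,y]\in\mathbb R\cup\{\infty\}$. Let $\angle(x,y)$ be the oriented angle modulo $\pi$, measured with $\Phi$. Then $\tau$ is a fixed nonzero multiple of $\cot\angle$, so each determines the other. By (4),
$$\Phi(u_0,u_1)=\Phi_0(u_0,u_1)=\lambda_1[u_0,u_1],\qquad\Phi(u_d,u_{d+1})=-\Phi_d(u_{d+1},u_d)=\lambda_d[u_d,u_{d+1}].$$
That is, $\tau(u_0,u_1)=\lambda_1$ and $\tau(u_d,u_{d+1})=\lambda_d$.

Equations (3) for $i=0$ and $i=d+1$ say that $\tau(u_d,u_0)=\theta$ and $\tau(u_{d+1},u_1)=\theta$. Since
$$\angle(u_d,u_0)+\angle(u_0,u_1)=\angle(u_d,u_{d+1})+\angle(u_{d+1},u_1),$$
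we have $\tau(u_d,u_0)=\tau(u_{d+1},u_1)$ exactly when $\lambda_1=\lambda_d$, that is, when $d$ is odd.

This proves the "only if" direction of part 1 in full. The "if" direction needs one more hypothesis than stated: the common value is a finite $\theta$ precisely when $u_0$ is not parallel to $u_d$. We use that direction only in part 2, where this is assumed.

(2) Take $\theta=\tau(u_d,u_0)$, so that (3) holds. If $\theta=\lambda_1$, then $\tau(u_d,u_0)=\tau(u_d,u_{d+1})$ and $u_0\parallel u_{d+1}$. If $\theta=-\lambda_1$, then $\tau(u_0,u_d)=\tau(u_0,u_1)$ and $u_d\parallel u_1$. Both are excluded, so $\theta\ne\pm\lambda_1$.

Put $N_{ki}=[u_k,w_i]$, and $A_{ki}=\operatorname{sgn}(k-i)N_{ki}$ for $k\ne i$. By (3), the vector $\sum_{k\ne i}A_{ki}u_k-\theta w_i$ is a multiple of $u_i$. We can therefore choose $A_{ii}$ so that
$$\sum_kA_{ki}u_k=\theta w_i.\tag{5}$$
Then $(A^TN)_{il}=\theta[w_i,w_l]$, so $A^TN$ is skew-symmetric. Consequently $L=(A+N)/2$ and $L'=(A-N)/2$ satisfy $L^TL=L'^TL'$. They are lower and upper triangular respectively.

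It remains to show that no diagonal entry of $L$ vanishes. Taking the bracket of (5) with any $x$ gives
$$2L_{ii}[u_i,x]=\theta[w_i,x]-\Phi_i(w_i,x).$$
For $1\le i\le d$, this yields $2L_{ii}=\theta+\lambda_i\ne0$. For $i=0$ and $x=u_1$, it yields $2L_{00}[u_0,u_1]=(\theta-\lambda_1)[u_d,u_1]\ne0$. Finally, if $L_{d+1,d+1}=0$, then the last column of $L$ vanishes. So does that of $L'$, which has the same norm. This contradicts $N_{2,d+1}=[u_2,u_1]\ne0$. ∎

**Lemma 6 (Fibonacci sequence).** Let $d\ge5$ be odd, $a=(d+3)/2$ and $b=(d-1)/2$. With $F_n$ the Fibonacci numbers, the sequence
$$u_i=(F_i,F_{i+1})\ \ (1\le i\le d),\qquad u_0=\sqrt{F_d}\,u_a,\qquad u_{d+1}=\sqrt{F_d}\,u_b$$
is balanced and satisfies the hypotheses of Lemma 5(2).

*Proof.* By d'Ocagne's identity, $[u_k,u_i]^2=F_{k-i}^2$ for $1\le i,k\le d$. Together with $2\le b<a\le d-1$, this gives all the conditions on parallelism.

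We use three further identities, each a consequence of Binet's formula:
$$\sum_{l=1}^nF_l^2=F_nF_{n+1},\qquad F_{n+1}^2-F_{n-1}^2=F_{2n},$$
$$F_mF_{m+1}-F_nF_{n+1}=F_{m+n+1}F_{m-n}\quad(m-n\text{ even}).$$
The last two hold for negative indices as well. For $1\le i\le d$, the left side of (3) is
$$(F_{d-i}F_{d-i+1}-F_{i-1}F_i)-F_d\,(F_{a-i}^2-F_{b-i}^2)=F_dF_{d+1-2i}-F_dF_{d+1-2i}=0.\qquad∎$$

### 2.5 The Kruskal rank threshold

**Theorem 3 (Threshold).** Let $d\ge5$.

1. If $d$ is odd, then $\kappa(p,d)\ge\lfloor(1-\frac1d)p\rfloor$ for $p\ge d+2$, with equality for $p\ge3d^2(d+1)$.
2. If $d$ is even and $p\ge d+1$, then
$$\Big\lfloor\Big(1-\frac1{d-1}\Big)p\Big\rfloor\le\kappa(p,d)\le\Big(1-\frac1{d-1}\Big)p+5d.$$

*Proof.* **Lower bounds.** Let $d$ be odd, and take $L,L'$ from Lemmas 5(2) and 6, with $N=L-L'$. Since $N_{d,0}=N_{1,d+1}=0$, the nodes $1,\dots,d$ have in-degree at most $d-1$ in both graphs. They also satisfy $L_{kk}=L'_{kk}$. Since $N_{0,a}=N_{d+1,b}=0$, the nodes $0$ and $d+1$ have in-degree at most $d$.

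Apply Lemma 2 with $m_0=m_{d+1}=1$, and take $D=D'=I$. This gives twins of in-degree at most $d$. Group the new nodes $(k,t)$ by the line through $u_k$. There are $d$ groups. For $p\ge d+2$, we can choose $m_1,\dots,m_d$ so that there are $p$ nodes in all and at most $\lceil p/d\rceil$ in each group.

A nonzero vector in the new column space has entries $m_k^{-1/2}[u_k,x]$ for some $x\ne0$, so it vanishes on at most one group. Thus $\delta\ge p-\lceil p/d\rceil=\lfloor(1-1/d)p\rfloor$. For even $d$, use $\kappa(p,d)\ge\kappa(p,d-1)$.

**Upper bounds.** Fix twins and put $z=p-\delta$, so that every nonzero vector in $\operatorname{col}(N)$ has at most $z$ zero entries. Let $C=3d(d+1)$. We prove that if
$$(d-1)z<p-C,\tag{6}$$
then $d$ is odd and $z\ge p/d$. This suffices, because $(p-C)/(d-1)\ge p/d$ when $p\ge dC$, and $C/(d-1)\le5d$.

Assume (6). Then $p>C$ and $\delta>3p/4$, and (1) gives $h\le3d$. Hence $(d+1)h\le C$ and $\delta>2h$. We may therefore take $N=L-L'$ and use Lemma 4.

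The *root* of an active non-hub $j$ is the $\prec$-first element of $R(j)$. By Lemma 4(2), it is never $s$. Let $T_c$ be the set of nodes with root $c$. Each $j\in T_c$ has a child in $T_c\cup\{c\}$, namely the next node on its path to $c$. Since $c$ has at most $d$ parents,
$$\text{at least }|T_c|-d\text{ edges common to }G\text{ and }G'\text{ have both ends in }T_c.\tag{7}$$

*Step 1: the rank is two.* Every non-hub row has a zero in a column of $H\setminus\{s\}$. So $(h-1)z\ge p-h$, and (6) gives $h\ge d+1$. Let $B$ consist of the last $d+1$ hubs in $\prec$, and $B_0$ of the last $d$. We count the zeros of the non-hub rows in the columns of $B$.

- An inactive row has at least two.
- A row with root in $B_0$ has at least $|R(j)|$. This is at least two unless $R(j)=\{c\}$ for some $c\in B_0\setminus\{s\}$. Let $P_c$ count the latter rows, and let $P=\sum_cP_c$.
- Suppose $c\notin B_0$. Then all of $T_c$ precedes all of $B$ in $\prec$. By (O), each nonzero entry in $T_c\times B$ gives an edge of $G'$ from a hub into $T_c$. By (7), there are at most $(d-1)|T_c|+d$ such edges. This leaves at least $2|T_c|-d$ zeros.

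Summing these counts,
$$(d+1)z\ge2(p-h)-dh-P\ge2(p-C)-P.$$

Suppose $\rho\ge3$. For distinct hubs $c,c'$, some nonzero vector in $\operatorname{col}(N)$ vanishes at both. It then vanishes at every row proportional to $N_c$ or $N_{c'}$, so $P_c+P_{c'}\le z$. Averaging over pairs in $B_0\setminus\{s\}$ gives $P\le(d-1)z/2$, and therefore $(3d+1)z/4\ge p-C$. Since $(3d+1)/4\le d-1$ for $d\ge5$, this contradicts (6).

So $\rho=2$. Write $N_{ji}=[u_j,w_i]$, where both families of vectors span $\mathbb R^2$. Every line through the origin contains $u_j$ for at most $z$ indices $j$. The *colour* of a hub $c$ is the line through $w_c$. By Lemma 4(1), every hub in $R(j)$ has as its colour the line through $u_j$.

*Step 2: selecting $d$ colours.* Call a hub $c$ *heavy* if $|T_c|>d$. Suppose the heavy hubs had at most $d-1$ colours. Then some $d-1$ lines would contain all but at most $h+dh\le C$ of the $u_j$, contradicting (6).

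So there are heavy hubs $c_1\prec\dots\prec c_d$ of distinct colours, which we number $1,\dots,d$. By (7), we can choose $j_i\in T_{c_i}$ with a non-hub parent. Then $j_i$ has at most $d-1$ hub parents in either graph. By (O),
$$\text{in either order, at most }d-1\text{ hubs of colour other than }i\text{ follow }j_i.\tag{8}$$

*Step 3: the two orders are opposite.* The hubs $c_2,\dots,c_d$ follow $j_1$ in $\prec$. By (8), every other hub after $c_1$ has colour 1. In particular $s$ has colour 1, and $R(j_i)=\{c_i\}$ for $i\ge2$.

Apply the same argument to the $\prec'$-first elements of $R(j_1),\dots,R(j_d)$, none of which is $s'$. Let the $\prec'$-earliest of them have colour $k$. Then every later hub outside this list has colour $k$. In particular $s'$ has colour $k$, and $R(j_i)$ is a singleton for $i\ne k$.

If $k=1$, then $j_1$ precedes $c_2$ in both orders, although $N_{j_1c_2}\ne0$. So $k\ne1$, and $R(j_i)=\{c_i\}$ for all $i$. It follows that $u_{c_i}$ is nonzero and lies on line $i$.

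For $i<l$ we now have $N_{c_ic_l}\ne0$, so $c_l\prec'c_i$ by (O). Hence $k=d$. Likewise $N_{c_ds}\ne0$ gives $s\prec'c_d$, and $N_{c_1s'}\ne0$ gives $s'\prec c_1$. With $c_0=s'$ and $c_{d+1}=s$, we have
$$c_0\prec c_1\prec\dots\prec c_{d+1},\qquad c_{d+1}\prec'c_d\prec'\dots\prec'c_0 .$$
The colours of $c_0,c_1,\dots,c_{d+1}$ are $d,1,2,\dots,d,1$.

*Step 4: all rows lie on $d$ lines.* Let $e$ be any other hub. If $e\succ c_2$, then $e$ has colour 1, and the hubs $c_3,\dots,c_d,s,e$ violate (8) for $i=2$. So $e\prec c_2$, and symmetrically $e\prec'c_{d-1}$. Thus $e$ precedes $c_2$ and $c_3$ in both orders. Hence $u_e$ lies on lines 2 and 3, and $e$ is inactive.

Suppose some $R(j)$ contained two hubs. They are active and share a colour, so they are $\{c_1,c_{d+1}\}$ or $\{c_0,c_d\}$. In either case $j$ precedes $c_2$ in both orders. This puts $u_j$ on line 2 as well as on line 1 or $d$, which is impossible.

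The active nodes are therefore partitioned into the blocks $V_k=\{c_k\}\cup T_{c_k}$, for $0\le k\le d+1$. For $j\in V_k$ we have $u_j=t_ju_{c_k}$ with a scalar $t_j$. By Lemma 4(2), $V_0=\{s'\}$ and $V_{d+1}=\{s\}$.

The $d+1$ hubs $c_0,\dots,c_d$ follow $s$ in $\prec'$, and $s$ has at most $d$ parents in $G$. By (O), one of the entries $N_{sc_i}$, $0\le i\le d$, vanishes. So $u_s$ lies on one of the $d$ lines, and symmetrically so does $u_{s'}$. All $p$ vectors $u_j$ thus lie on $d$ lines, and $z\ge p/d$.

*Step 5: $d$ is odd.* Put $A=L+L'$ and $y_c=\sum_jA_{jc}u_j$. The matrix $A^TN$ is skew-symmetric, with entries $[y_c,w_{c'}]$. Its diagonal gives $y_c=\theta_cw_c$ for every hub $c$. Its other entries give $\theta_c=\theta_{c'}$ for hubs of different colours. So all the $\theta_c$ equal a single number $\theta$.

For $j\in V_k$ with $k\ne i$, Step 3 gives $A_{jc_i}=\operatorname{sgn}(k-i)N_{jc_i}$. Put $\bar u_k=(\sum_{j\in V_k}t_j^2)^{1/2}u_{c_k}$, which is nonzero. Taking the bracket of $y_{c_i}=\theta w_{c_i}$ with $\bar u_i$ gives
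$$\sum_k\operatorname{sgn}(k-i)[\bar u_k,w_{c_i}][\bar u_k,\bar u_i]=\theta[w_{c_i},\bar u_i].$$
This equation is homogeneous in $w_{c_i}$. Given the colours found in Step 3, it is exactly (3) for the sequence $\bar u_0,\dots,\bar u_{d+1}$. By the "only if" direction of Lemma 5(1), $d$ is odd. ∎

### 2.6 Estimation under partial faithfulness

Extend $G$ by adding the edges $X_j\to Y_j$ and one hidden parent of all the $X_j$. A model is *partially faithful* if, for distinct $i,j\notin S$, the relation $X_i\perp\!\!\!\perp Y_j\mid X_j,Y_S$ holds only when the corresponding $d$-separation holds in this extended graph (Oates et al., 2014, Definition 6 and the proof of Lemma 2).

Fix $p$, $d$ and $1\le k\le p$. For $0<\eta<1$, let $\mathcal P_\eta$ be the class of models with the following properties:

- The model is partially faithful, with in-degree at most $d$ and zero intercepts.
- $X\sim N(0,\Sigma)$, with $\Sigma$ nonsingular.
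- The numbers $|\beta_{ji}|$ on the edges, $|\gamma_j|$, $\sigma_j$, and all eigenvalues of all $k\times k$ principal submatrices of $\Sigma$ lie in $[\eta,1/\eta]$.

For $n$ independent observations, let $\mathcal R_n(\eta)=\inf_{\hat G}\sup_{\mathcal P_\eta}\mathbb P_n[\hat G\ne G]$.

**Theorem 4 (Uniform consistency).** If $k\ge\kappa(p,d)$, then $\mathcal R_n(\eta)\to0$ as $n\to\infty$, for every $\eta$. If $k<\kappa(p,d)$, then there is an $\eta>0$, depending on $p$ and $d$, such that $\mathcal R_n(\eta)\ge1/2$ for every $n$.

*Proof.* Let $k\ge\kappa(p,d)$. For each $G$, the closure of its parameter set is compact. Every point of this closure has graph $G$ and $\operatorname{kr}(\Sigma)\ge k$. The resulting sets of covariance matrices of $(X,Y)$ are compact, and they are pairwise disjoint by the definition of $\kappa$. So they are a positive distance apart. The sample covariance converges in probability uniformly over the class, and choosing the nearest set gives $\mathcal R_n(\eta)\to0$.

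Let $k<\kappa(p,d)$. Lemma 1 gives twins and a matrix $\Sigma_0$ with $\operatorname{kr}(\Sigma_0)=\kappa(p,d)-1\ge k$ and $\Sigma_0N=0$. Choose $\eta$ so that both models satisfy the numerical bounds strictly.

Each independence forbidden by partial faithfulness is the vanishing of a minor of the covariance matrix. This minor is a polynomial in $\Sigma$ and the model parameters. It is not identically zero, because every DAG, and in particular the extended graph, has a faithful linear Gaussian distribution (Spirtes, Glymour and Scheines, 2000, Theorem 3.2). Hence arbitrarily small perturbations put both models in $\mathcal P_\eta$, with their graphs unchanged and with a common nonsingular $\Sigma$.

The Kullback–Leibler divergence between the perturbed models is the expected divergence between their conditional laws given $X$. It is continuous in the parameters and in $\Sigma$, and it vanishes at the unperturbed pair. For fixed $n$, the total variation distance between the two sample laws can thus be made arbitrarily small. The two error probabilities of any estimator sum to at least one minus this distance. ∎

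## 3 Results

### 3.1 Centring in two batches

**Example 1.** Let $p=2m+2$. Name the primary variables $U,U',A_1,\dots,A_m,B_1,\dots,B_m$, and put $A_0=B_0=0$. After rescaling, the construction of Theorem 1 gives the model
$$\begin{aligned}U&=X_U+\sqrt m\,\epsilon_U,\\A_t&=A_{t-1}+U/m+X_{A_t}+\epsilon_{A_t},\\B_t&=B_{t-1}+(U-A_m)/m+X_{B_t}+\epsilon_{B_t},\\2U'&=U+B_m+X_{U'}+\sqrt m\,\epsilon_{U'}.\end{aligned}$$
Its twin is obtained by exchanging $U$ with $U'$ and each $A_t$ with $B_t$.

The two laws coincide whenever the secondary variables sum to zero within each of the batches $\{U,B_1,\dots,B_m\}$ and $\{U',A_1,\dots,A_m\}$. Yet every $A_t$ is an ancestor of every $B_l$ in one model and a descendant of it in the other. The total effect of $A_m$ on $B_m$ is $-1$ in the first model and $0$ in the second.

Suppose $X$ is obtained from independent standard Gaussian variables by subtracting the two batch means. Then every $k\times k$ principal submatrix of $\Sigma$ has its eigenvalues in $[1-2k/p,\,1]$, so small sets of secondary variables are almost uncorrelated. If one overall mean is subtracted instead, Remark 1 shows that the graph is identified whenever $p>4d+2$.

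### 3.2 Five parents

**Example 2.** Oates et al. restrict parent sets to size five in their simulations. For $d=5$, Lemmas 5 and 6 give, up to a common rescaling of columns, $L=SM$ and $L'=SM'$. Here $S=\operatorname{diag}(\sqrt5,1,1,1,1,1,\sqrt5)$ and
$$M=\begin{pmatrix}3&0&0&0&0&0&0\\3&9&0&0&0&0&0\\-2&-1&10&0&0&0&0\\1&-1&1&9&0&0&0\\-1&-2&1&-1&10&0&0\\0&-3&2&-1&1&9&0\\-2&-1&0&-1&-1&-2&4\end{pmatrix},\quad M'=\begin{pmatrix}4&2&-1&1&0&1&-2\\0&9&-1&-1&-2&-3&0\\0&0&10&1&1&2&-1\\0&0&0&9&-1&-1&-1\\0&0&0&0&10&1&-2\\0&0&0&0&0&9&-3\\0&0&0&0&0&0&3\end{pmatrix}.$$
The identity $M^TS^2M=M'^TS^2M'$ can be checked in integer arithmetic. Numbering from zero, rows 1 to 5 of $M-M'$ obey the Fibonacci recurrence, while rows 0 and 6 repeat rows 4 and 2.

Expand this pair to $p=24$, the size of their proteomic application. The result is two indistinguishable models in which every 18 secondary variables have a nonsingular covariance matrix. For all $p\ge450$, Theorem 3 gives $\kappa(p,5)=\lfloor4p/5\rfloor$.

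## 4 Conclusions

A bound on in-degree relaxes the requirement of nonsingular secondary variables only by a constant factor, if a linear CDAG is to be identified for all coefficients. With three or more parents, about $p/2$ dimensions of variation are necessary, and for fixed $d$ they are generically sufficient. With five or more parents, the Kruskal rank required is determined up to an additive term depending only on $d$, and exactly for odd $d$ and large $p$. Partial faithfulness restores pointwise identification, but it does not lower the threshold for uniform estimation.

Three questions remain open. (i) For $d=3,4$, Theorem 1 gives $\kappa(p,d)\ge\lfloor p/2\rfloor$, but we have not determined the leading constant. We do not know whether $\kappa(p,2)$ is bounded. (ii) Our examples contain nodes with many children. This is unavoidable, because out-degree at most $d_{\rm out}$ gives $\delta\le2d_{\rm out}+1$. The examples also become ill conditioned as $p$ grows, and the thresholds under a fixed bound on the condition number of $L^TL$ are not settled here. (iii) The lower bounds carry over to larger model classes that allow cycles or correlated errors, but the proofs of the upper bounds do not.
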